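\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\qed}{\hfill$\square$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tO}{\widetilde O}

\begin{document}
\title{The Minimax Mean-Squared Error of Variance-Reduced\\ Stochastic Gradient Methods for Bayesian Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient samplers estimate posterior expectations while reading a few data points at a time. Li et al.\ \cite{li} combined variance reduction with Hamiltonian momentum. Their bounds on the mean-squared error (MSE) decay at best like $T^{-4/5}$ in the number $T$ of gradient evaluations. In this paper, we determine the best possible MSE for $\mu$-strongly log-concave posteriors in high dimension. With $n$ smooth convex components, condition number $\kappa$ and dimension $d$, it is
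\[
\frac{d}{\mu}\cdot\frac{\min\{\kappa,\sqrt{n\kappa}\}}{T}
\]
up to logarithmic factors. If the components may be nonconvex and are smooth only in mean square, the minimum becomes $\min\{\kappa^2,n^{3/4}\sqrt\kappa\}$. The upper bounds hold from a cold start, in every dimension, and for every $1$-Lipschitz test function, scalar or vector-valued. The lower bounds hold for the posterior mean, against all adaptive randomized algorithms, even when the mode is known.
\end{abstract}

\section{Introduction}
Most quantities reported in Bayesian inference are posterior expectations. On a large dataset, the cost of computing them is naturally measured in gradients of single log-likelihood terms. Stochastic gradient Langevin dynamics \cite{welling} and stochastic gradient Hamiltonian Monte Carlo (HMC) \cite{sghmc} need few such gradients per step, but the gradient noise degrades their averages.

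Dubey et al.\ \cite{dubey} reduced this noise with the SVRG estimator \cite{svrg}. Li et al.\ \cite{li} added momentum and obtained SVRG-HMC. Their main theorem bounds the MSE by a gradient noise term, a Monte Carlo term and a discretization term. The conditioning of the posterior is absorbed into constants attached to a Poisson equation.

In finite-sum optimization, the joint benefit of momentum and variance reduction is known exactly: finding the mode costs about $n+\sqrt{n\kappa}$ gradients \cite{katyusha,ws}. We ask the same question for posterior expectations. The main difficulty is the lower bound. Optimization lower bounds show only that the price of ill-conditioning is paid once. An estimator might pay it once and then average cheaply. This does happen for Gaussians, whose mean is the mode. We prove that in general the price multiplies the whole Monte Carlo cost.

\subsection{Our contribution}
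Let $\rho=\min\{\kappa,\sqrt{n\kappa}\}$ for smooth convex components, and $\rho=\min\{\kappa^2,n^{3/4}\sqrt\kappa\}$ for arbitrary components that are smooth in mean square.
\begin{enumerate}
\item We give an estimator with MSE at most $\varepsilon^2d/\mu$ that uses $\tO(n+\rho/\varepsilon^2)$ component gradients (Theorem~\ref{thm:upper}). The count is independent of $d$. No discretization term remains, and neither bounded gradients nor higher derivatives are needed.
\item We prove that $T$ queries cannot give an MSE below $\min\{\rho,d\}\,d/(\mu T)$, up to logarithms (Theorem~\ref{thm:lower}). For $d\ge\rho$ this settles the joint dependence on $n,\kappa,d,T$ in both classes (Corollary~\ref{cor}).
\item We identify when momentum cannot help. If $n\ge\kappa$ (respectively $n\ge\kappa^2$), the optimal rate is attained with one fixed snapshot and no momentum.
\end{enumerate}
Our estimator differs from SVRG-HMC. Like \cite{lyz}, we replace the Poisson equation hypotheses of \cite{li} by strong convexity of the whole potential, so multimodal posteriors are not covered. The factor $d$ is shown to be necessary for vector-valued test functions only.

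\subsection{Related work}
Lu, Ye and Zhou \cite{lyz} proved explicit MSE bounds for second-order SVRG and SAGA samplers. Wasserstein bounds for variance-reduced kinetic samplers appear in \cite{zou,hu}. The closest estimators to ours apply multilevel Monte Carlo \cite{giles} to Langevin dynamics \cite{gilesetal,gll,chada}. They already reach the exponent $\varepsilon^{-2}$, and \cite{chada} does so with SVRG gradients. They rely on the contraction of coupled trajectories, which takes order $\kappa$ steps in general.

One can also average independent samples. For finite sums, a high-accuracy sample costs $\tO(n+\kappa\sqrt{nd})$ queries \cite{lst,ccdr}. With full gradients, $\tO(\sqrt\kappa\,d^{1/4})$ evaluations suffice from a warm start \cite{pbps}. The dimension dependence can be made subpolynomial at a cost nearly linear in $\kappa$ \cite{openai,guo}.

Lower bounds are known for drawing one sample \cite{cbl,chewi}, for normalizing constants \cite{gll}, and for finite-sum optimization \cite{ab,ws,zg}. To our knowledge, no published lower bound for posterior means contains the product $\sqrt\kappa/\varepsilon^2$, even for $n=1$.

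Our upper bound uses the dimensional reduction of Parisi and Sourlas \cite{ps}, made rigorous in \cite{klp,adg}. It represents a Gibbs distribution as the value at one point of a random field on the plane. We need a quantitative version with a Gaussian kernel in place of the usual Green function, and we include a proof.

\section{Preliminary}
Let $f_i(\theta)=-\log\Pr(x_i|\theta)-\frac1n\log\Pr(\theta)$ for $\theta\in\R^d$, and let $f=\sum_{i=1}^nf_i$. The posterior is $\nu\propto e^{-f}$. A \emph{query} $(i,\theta)$ returns $f_i(\theta)$ and $\nabla f_i(\theta)$; our algorithm uses only the gradient. Given a $1$-Lipschitz map $\phi$ from $\R^d$ to a Euclidean space, we estimate $\bar\phi=\E_\nu\phi$. The MSE of an estimate $\hat\phi$ is $\E|\hat\phi-\bar\phi|^2$.

We call differentiable functions $\psi_1,\dots,\psi_N$ \emph{$\beta$-regular of type $\iota$} in the following two cases.
\begin{itemize}
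\item Type $\iota=1$: every $\psi_j$ is convex and has a $\beta$-Lipschitz gradient.
\item Type $\iota=2$: $\frac1N\sum_j|\nabla\psi_j(u)-\nabla\psi_j(v)|^2\le\beta^2|u-v|^2$ for all $u,v$.
\end{itemize}
Type 2 includes arbitrary smooth nonconvex components. In both cases the average is $\beta$-smooth.

\begin{assumption}\label{ass}
The $f_i$ are $L$-regular of type $\iota\in\{1,2\}$, and $f$ is $\mu$-strongly convex.
\end{assumption}
We set
\[
\kappa=nL/\mu\ge1,\qquad \rho=\min\{\kappa^\iota,\ n^{1-1/(2\iota)}\sqrt\kappa\}.
\]
The first entry is the minimum exactly when $n\ge\kappa^\iota$. An algorithm receives $L,\mu,\iota$, a point $\theta_{\rm init}$ and a bound $\Delta_0\ge f(\theta_{\rm init})-\min f$. The letters $c,C$ denote positive absolute constants. The notation $\tO$ hides powers of $\log(2+n+\kappa+1/\varepsilon+\Delta_0/d)$.

For comparison, we recall the main result of \cite{li}.
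\begin{theorem}[\cite{li}]\label{thm:li}
Let the $f_i$ be $L$-smooth and $G$-Lipschitz, let $\phi$ be smooth and real-valued, and suppose that Assumptions 1 and 2 of \cite{li} on the Poisson equation hold. After $t$ steps with batch size $b$, epoch length $K$, friction $D$ and step size $h$, SVRG-HMC satisfies
\[
\E(\hat\phi-\bar\phi)^2\lesssim\min\Big\{\frac{n^2G^2}{bt},\ \frac{L^2n^2K^2h^2(n^2G^2+D^2d)}{bt\,(D-L^2n^2K^2h^3/b)^2}\Big\}+\frac1{th}+h^2 .
\]
With symmetric splitting, the last term becomes $h^4$.
\end{theorem}
The best choice of $h$ gives the rate $t^{-2/3}$, or $t^{-4/5}$ with splitting.

In all algorithms, lemmas and proofs we rescale $\theta$ so that $\mu=1$, and we put $F_i=nf_i$. Then $f$ is the average of the $F_i$, which are $\kappa$-regular.

\section{Variance Reduction with Frozen Noise}
SVRG-HMC combines the SVRG gradient, damped momentum and fresh Gaussian noise. We keep the first two ingredients, but draw the noise once and keep it fixed during a run. The state is a smooth periodic field of parameter vectors. All proofs are in Appendix~\ref{app}.

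\subsection{The lifted objective}
Fix an integer $J\ge0$, and set
\[
\Gamma=\lceil6J+32\log(e\kappa)\rceil,\qquad \ell=\Gamma^{3/2},\qquad \TT=\R^2/\ell\mathbb Z^2 .
\]
Let $\cH\subset L^2(\TT;\R^d)$ consist of the trigonometric polynomials with frequencies $k\in\frac{2\pi}{\ell}\{-\Gamma^2,\dots,\Gamma^2\}^2$. Its dimension is $(2\Gamma^2+1)^2d$. We identify $\R^d$ with the constant fields. Let $\cS$ be the Fourier multiplier $e^{-|k|^2/8}$, and draw $\xi\sim\mathrm N(0,\pi I_\cH)$.

For $0\le r\le J$, let $\TT_r$ be the regular $M_r\times M_r$ grid in $\TT$, where $M_r=2^{r+2}\Gamma^2$. Define
\begin{equation}\label{eq:lift}
\psi_{i,z}(u)=\tfrac12\|u\|^2-\tfrac12\|\cS u\|^2-\langle\xi,u\rangle+\ell^2F_i(\cS u(z)),\qquad
\Psi_r=\frac1{nM_r^2}\sum_{i=1}^n\sum_{z\in\TT_r}\psi_{i,z}.
\end{equation}
One gradient of $\psi_{i,z}$ costs one query.

\begin{lemma}\label{lem:lift}
(a) $\Psi_r$ is $1$-strongly convex, and its components are $(1+\ell^2\kappa)$-regular of type $\iota$. At a constant field $w$, we have $\nabla\Psi_r(w)=\nabla f(w)-\xi$. Moreover, $|\cS u(z)|\le\|u\|$ for all $u\in\cH$ and $z\in\TT$.

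(b) Let $u_r$ minimize $\Psi_r$. There is a coupling of $\xi$ with some $X\sim\nu$ such that
\[
\E|\cS u_r(0)-X|^2\le C\Gamma^4d\,4^{-r}\qquad(0\le r\le J).
\]
\end{lemma}

\subsection{SVRG with and without momentum}
Let $\Psi=\frac1N\sum_j\psi_j$ be $1$-strongly convex with $\beta$-regular components of type $\iota$. Algorithm~\ref{alg:epoch} is one SVRG epoch \cite{svrg}. Algorithm~\ref{alg:mom} adds momentum by the accelerated proximal point scheme of \cite{appa,catalyst}. The rates below are known in optimization (see also \cite{katyusha,katx}); we give a short proof that covers both types.

\begin{algorithm}[!htb]
\caption{$\textsc{Epoch}(\Psi,w,\gamma)$}\label{alg:epoch}
$h=\gamma/(16\beta^\iota)$, $t=\lceil h^{-1}\log(8/\gamma)\rceil$, $v_0=w$\;
\For{$k=0,\dots,t-1$}{
draw $j$ uniformly and set $v_{k+1}=v_k-h\big(\nabla\psi_j(v_k)-\nabla\psi_j(w)+\nabla\Psi(w)\big)$\;}
\Return the average of $v_0,\dots,v_{t-1}$ with weights proportional to $(1-h)^{t-1-k}$\;
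\end{algorithm}

\begin{algorithm}[!htb]
\caption{$\textsc{Momentum}(\Psi,w,\gamma)$}\label{alg:mom}
$\lambda=\max\{1,\beta N^{-1/\iota}\}$, $D=(1+\lambda)^{-1/2}$, $y=w$, $p=0$\;
\For{$k=1,\dots,\lceil2D^{-1}\log(4\beta/\gamma)\rceil$}{
$x=y+\frac{1-D}{1+D}p$\;
starting at $x$, run $\lceil\log_2(64\beta/D^2)\rceil$ successive epochs with target $\frac12$ on $(\Psi+\frac\lambda2\|\cdot-x\|^2)/(1+\lambda)$, whose regularity constant is $\frac{\beta+\lambda}{1+\lambda}$, and call the result $y'$\;
$p=y'-y$, $y=y'$\;}
\Return $y$\;
\end{algorithm}

\begin{lemma}\label{lem:opt}
For $0<\gamma\le\frac12$, both algorithms return $\hat u$ with $\E\Psi(\hat u)-\min\Psi\le\gamma(\Psi(w)-\min\Psi)$. Given $\nabla\Psi(w)$, Algorithm~\ref{alg:epoch} uses $O(\beta^\iota\gamma^{-1}\log(1/\gamma))$ component gradients. Algorithm~\ref{alg:mom} uses $O\big((N+N^{1-1/(2\iota)}\sqrt\beta)\log^2(\beta/\gamma)\big)$.
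\end{lemma}

\subsection{The multilevel estimator}
Runs on different grids are close when they share $\xi$. Algorithm~\ref{alg:main} exploits this with a telescoping sum \cite{giles}. When $n\ge\kappa^\iota$, all runs share one snapshot near the mode, as in \cite{baker}.

\begin{algorithm}[!htb]
\caption{Multilevel SVRG with frozen noise}\label{alg:main}
find $w\in\R^d$ with $\E f(w)-\min f\le d$, and store $\nabla f(w)$\;
let \textsc{Solve} be \textsc{Epoch} if $n\ge\kappa^\iota$, and \textsc{Momentum} otherwise\;
\For{$r=0,\dots,J$ and $m=1,\dots,4^{J-r}$}{
draw a new $\xi$\;
compute $\theta_a=\big(\cS\,\textsc{Solve}(\Psi_a,w,4^{-a}/2)\big)(0)$ for each $a\in\{r-1,r\}$ with $a\ge0$\;
set $Y_{r,m}=\phi(\theta_r)-\phi(\theta_{r-1})$, omitting the second term if $r=0$\;}
\Return $\hat\phi=\sum_r4^{r-J}\sum_mY_{r,m}$\;
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, let $0<\varepsilon\le1$. For a suitable $J=J(\kappa,\varepsilon)$, Algorithm~\ref{alg:main} makes $\tO(n+\rho/\varepsilon^2)$ queries. For every $1$-Lipschitz $\phi$, its MSE satisfies
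\[
\E|\hat\phi-\bar\phi|^2\le\varepsilon^2d/\mu .
\]
\end{theorem}

Thus, after a start-up cost of $\tO(n+\rho)$, the three terms of Theorem~\ref{thm:li} are replaced by the single term $\tO(\rho d/(\mu T))$. Table~\ref{tab} compares this with earlier bounds. Note that $\rho\le\min\{\kappa\sqrt n,\ n^{3/4}\sqrt\kappa\}$ for both types.

\begin{table}[!htb]
\centering
\caption{Queries for MSE $\varepsilon^2d/\mu$, omitting logarithms. The first two rows show only the dependence on $\varepsilon$. The next three average $\varepsilon^{-2}$ independent samples.}\label{tab}
\begin{tabular}{ll}
\toprule
Second-order SVRG and SAGA samplers \cite{li,lyz} & $\varepsilon^{-5/2}$\\
Multilevel Langevin \cite{gilesetal,chada} & $\varepsilon^{-2}$\\
Finite-sum proximal sampler \cite{lst,ccdr} & $(n+\kappa\sqrt{nd})/\varepsilon^2$\\
Proximal bouncy particle sampler, warm start \cite{pbps} & $n\sqrt\kappa\,d^{1/4}/\varepsilon^2$\\
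Subpolynomial proximal sampler \cite{guo} & $n\kappa(\kappa d/\varepsilon)^{o(1)}/\varepsilon^2$\\
\midrule
This paper, type 1 & $n+\min\{\kappa,\sqrt{n\kappa}\}/\varepsilon^2$\\
This paper, type 2 & $n+\min\{\kappa^2,n^{3/4}\sqrt\kappa\}/\varepsilon^2$\\
\bottomrule
\end{tabular}
\end{table}

For real-valued $\phi$, an exact sample has variance at most $1/\mu$, so averaging the samples of \cite{lst,ccdr} gives MSE about $(n+\kappa\sqrt{nd})/(\mu T)$. Our type 1 bound is at most about $\kappa d/(\mu T)$, which is still smaller when $n\gg d$. When $d\gg n$, high-accuracy samplers can be better for real-valued $\phi$.

\section{A Matching Lower Bound}
The next theorem allows arbitrary adaptive randomized algorithms with unlimited computation and memory.

\begin{theorem}\label{thm:lower}
Let $\iota\in\{1,2\}$, $n\ge1$, $\kappa\ge2$, $T\ge\rho$ and $d\ge C\log(2T)$. Suppose that an algorithm makes at most $T$ queries in expectation on every instance of Assumption~\ref{ass} whose mode is the origin. Then on some such instance its output $\hat\theta$ satisfies
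\[
\E|\hat\theta-\E_\nu\theta|^2\ \ge\ \frac{c}{\log^C(2T)}\cdot\frac{\min\{\rho,d\}\,d}{\mu T}.
\]
\end{theorem}

We describe the idea for $n=1$. As in \cite{gll}, the coordinates form low-dimensional blocks, and each block has many cells carrying independent hidden data. Here a cell is an orthant, and its datum is the position of one wall. The mean of a block depends on a small bias in these positions. If the potential were a sum over blocks, one gradient would reveal a wall in every block. Instead we take a maximum over about $\sqrt\kappa$ blocks and smooth it locally, as is done for optimization lower bounds in \cite{gn}. The posterior still feels every wall, but a query reveals only $O(1)$ new walls in these blocks on average. The dependence on $n$ then follows from a direct sum, as in \cite{ab,zg}.

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the minimax rate.
\begin{corollary}\label{cor}
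Let $\kappa\ge2$, $\Delta_0\le d$, $T\ge C(n+\rho)\log^C(en\kappa)$ and $d\ge\max\{\rho,C\log(2T)\}$. Under Assumption~\ref{ass}, the best worst-case MSE achievable with $T$ queries is $\rho d/(\mu T)$, up to powers of $\log T$. This holds for the class of all $1$-Lipschitz test functions, and also for the posterior mean alone.
\end{corollary}

The additive $n$ is also necessary when the mode is unknown. Take all $f_i=|\theta|^2/(2n)$, and add $\pm\sqrt{2d}\,\theta_1$ to one component, with uniformly random sign and index. Consider the run on the unmodified instance. If it visits at least $n/2$ components with probability above $\frac12$, then its expected cost on the random instance exceeds $n/8$. Otherwise it misses the modified component with probability at least $\frac14$, and its MSE is at least $d/2$.

\section{Conclusion}
We have determined, up to logarithms, the optimal MSE of stochastic gradient methods for strongly log-concave posteriors in high dimension. The cost per effective sample is $\rho$, and no reuse of earlier queries can lower it. Our logarithmic factors are large, and we make no claim about practical performance. It remains to find the optimal rate when $d<\rho$, to find the optimal dimension dependence for real-valued test functions in this class, and to go beyond log-concavity.

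\appendix
\section{Missing Proofs}\label{app}
Auxiliary notation is local to each subsection unless it is referred to explicitly.

\subsection{Proof of Lemma \ref{lem:lift}}\label{app:lift}
Since $\cS$ fixes constants, replacing each $F_i$ by $F_i(\cdot+a)$ turns $\psi_{i,z}(u)$ into $\psi_{i,z}(u+a)$ plus a constant. We may therefore assume that $f$ has minimum $0$ at the origin. Then $V=f-\frac12|\cdot|^2$ is convex and $\kappa$-smooth, and $0\le V\le\frac\kappa2|\cdot|^2$.

The grid $\TT_r$ integrates exactly all trigonometric polynomials of degree below $M_r$ in each variable, including $|\cS u|^2$. After adding the constant $\frac12\|\xi\|^2$, we thus have
\begin{equation}\label{eq:psi}
\Psi_r(u)=\tfrac12\|u-\xi\|^2+\frac{\ell^2}{M_r^2}\sum_{z\in\TT_r}V(\cS u(z)).
\end{equation}
This gives strong convexity and $\nabla\Psi_r(w)=w-\xi+\nabla V(w)$. By Cauchy--Schwarz and Poisson summation,
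\[
|\cS u(z)|^2\le\|u\|^2\ell^{-2}\sum_ke^{-|k|^2/4}\le\|u\|^2\pi^{-1}\sum_{j\in\mathbb Z^2}e^{-\ell^2|j|^2}\le\|u\|^2 .
\]
The regularity of the components follows from this bound and $0\preceq I-\cS^2\preceq I$. This proves (a).

For (b), define $\Psi_\infty$ by replacing the grid term in \eqref{eq:psi} with $\int_\TT V(\cS u)$. Each minimizer $u_r$, including $u_\infty$, is a proximal point of $\xi$ for a convex function minimized at $0$. Hence
\begin{equation}\label{eq:norm}
\|u_r\|\le\|\xi\|,\qquad \E\|\xi\|^2\le9\pi\Gamma^4d .
\end{equation}
On $\R^2$, let $\cS$ denote convolution with $s(z)=\frac2\pi e^{-2|z|^2}$. This agrees with the earlier definition on periodic functions. Then $\cG=\cS^2$ is convolution with $g(z)=\frac1\pi e^{-|z|^2}$. Put $\alpha=\log(e\kappa)^{-1/2}$. Until the end of Step 4 we assume $V\in C^2$.

\paragraph{Step 1: a resolvent bound.}
Let $H(z)$ be a measurable field of symmetric matrices with $0\preceq H\preceq\kappa I$. On $L^2(\R^2;\R^d)$ define
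\[
\cB=I+H^{1/2}\cG H^{1/2},\qquad R=\cG-\cG H^{1/2}\cB^{-1}H^{1/2}\cG .
\]
Then $R$ is self-adjoint, and direct multiplication gives
\begin{equation}\label{eq:res}
R+\cG HR=\cG=R+RH\cG .
\end{equation}
We bound its kernel by the method of \cite{ct}. For $|a|\le\alpha$, the operator $e^{a\cdot z}\cG e^{-a\cdot z}$ has symbol $\exp\big(\frac{|a|^2-|k|^2}4-\frac{i\,a\cdot k}2\big)$. Its real part can be negative only when $|k|>\pi/\alpha$. There its modulus is at most $e^{1/4}(e\kappa)^{-\pi^2/4}\le1/(2\kappa)$. So the bounded operator $\cB_a=e^{a\cdot z}\cB e^{-a\cdot z}$ satisfies $\langle v,\cB_av\rangle\ge\frac12\|v\|^2$.

For small $t>0$, the series $\cB^{-1}=t\sum_{j\ge0}(I-t\cB)^j$ therefore converges both with and without the weight $e^{a\cdot z}$, and $\|e^{a\cdot z}\cB^{-1}v\|\le2\|e^{a\cdot z}v\|$. The kernel of $R$ is the continuous matrix-valued function
\[
R(x,y)=g(x-y)I-\big\langle H^{1/2}g(\cdot-x),\ \cB^{-1}H^{1/2}g(\cdot-y)\big\rangle .
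\]
Weighted Cauchy--Schwarz bounds the last term by $C\kappa e^{-a\cdot(x-y)}$. Optimizing over $a$ gives
\begin{equation}\label{eq:decay}
\|R(x,y)\|_{\rm op}\le C\kappa e^{-\alpha|x-y|}.
\end{equation}
By Fubini's theorem, \eqref{eq:res} now also holds on polynomially bounded functions. On these, $\cT=I-RH$ is the two-sided inverse of $I+\cG H$. Also $\cT\cG=R=\cG\cT^*$, where $\cT^*=I-HR$.

\paragraph{Step 2: an equation on the plane.}
We claim that for each polynomially bounded measurable $\zeta$, the equation
\begin{equation}\label{eq:field}
\Theta+\cG\nabla V(\Theta)=\zeta
\end{equation}
has a unique polynomially bounded solution. Solutions $\Theta,\Theta'$ for $\zeta,\zeta'$ satisfy $(I+\cG H)(\Theta-\Theta')=\zeta-\zeta'$, with $H=\int_0^1\nabla^2V(\Theta'+t(\Theta-\Theta'))\,dt$. Step 1 gives
\begin{equation}\label{eq:stab}
|\Theta-\Theta'|(x)\le|\zeta-\zeta'|(x)+C\kappa^2\int e^{-\alpha|x-y|}|\zeta-\zeta'|(y)\,dy ,
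\end{equation}
which proves uniqueness. If $\zeta$ is bounded with compact support, let $v$ minimize $\frac12\|v\|^2+\int V(\zeta+\cS v)$ over $L^2$. Then $\zeta+\cS v$ is a bounded solution. For general $\zeta$, truncate to growing discs. By \eqref{eq:stab}, the corresponding solutions converge pointwise under a common polynomial bound. The limit solves \eqref{eq:field} by dominated convergence.

\paragraph{Step 3: dimensional reduction.}
Let $W$ be $\R^d$-valued white noise on $\R^2$, and let $\zeta=\sqrt\pi\,\cS W$. This smooth stationary Gaussian field is almost surely polynomially bounded. The solution $\Theta$ of \eqref{eq:field} is stationary, and it is square integrable by \eqref{eq:stab}. We show that $\Theta(0)\sim\nu$.

Let $R$ and $\cT$ correspond to $H=\nabla^2V(\Theta)$. Shifting $W$ by $tv$, with $v\in L^2$, changes $\zeta$ by $t\sqrt\pi\,\cS v$. By \eqref{eq:stab}, it changes $\Theta$ uniformly by at most a deterministic multiple of $|t|\,\|v\|$. The difference quotient is $\sqrt\pi\,\cT_t\cS v$, where $\cT_t$ comes from the secant field $H_t$ of Step 2. We have $\cT_t-\cT=-R_t(H_t-H)\cT$, and $H_t\to H$ pointwise. By \eqref{eq:decay}, the quotient converges pointwise to $\sqrt\pi\,\cT\cS v$.

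A functional that is Lipschitz along such shifts belongs to the Malliavin space $\mathbb D^{1,2}$, and its derivative $\mathsf D$ is the directional derivative \cite[Section 5.11]{bogachev}. Thus
\[
\mathsf D_y\Theta(z)=\sqrt\pi\,(\cT\cS)(z,y)=\sqrt\pi\Big(s(z-y)I-\int R(z,x)H(x)s(x-y)\,dx\Big).
\]
By \eqref{eq:decay}, this function of $y$ has deterministically bounded norm in the Sobolev space $H^1(\R^2)$.

Fix $U\in C_c^1(\R^d;\R^d)$, and put $Y=U(\Theta(0))$, $Y'_z=\nabla f(\Theta(z))$ and $\chi(z)=\E[Y\cdot Y'_z]$. Let $a_m,b_m$ be the symmetric Wiener chaos kernels of $Y,Y'_0$. The kernels $b_m^z$ of $Y'_z$ are the $b_m$ translated by $z$ in every argument, and $\chi(z)=\sum_mm!\langle a_m,b_m^z\rangle$. Recall that $\mathsf D_yI_m(a_m)=mI_{m-1}(a_m(y,\cdot))$ for the multiple Wiener integrals $I_m$ \cite[Section 1.2]{nualart}. The Sobolev bound therefore gives $\sum_mm\,m!(\|a_m\|^2+\|\nabla_{y_1}b_m\|^2)<\infty$. So we can differentiate termwise and use symmetry:
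\begin{equation}\label{eq:chaos}
\nabla\chi(z)=-\sum_mm\,m!\langle a_m,\nabla_{y_1}b_m^z\rangle=-\E\int\langle\mathsf D_yY,\nabla_y\mathsf D_yY'_z\rangle\,dy .
\end{equation}
Let $\mathsf J$ be the Jacobian of $U$ at $\Theta(0)$. By the chain rule, \eqref{eq:chaos} reads
\[
\partial_j\chi(z)=-\pi\,\E\operatorname{tr}\big[\mathsf J\,(\cT(\partial_j\cG)\cT^*)(0,z)\,(I+H(z))\big].
\]
Let $Z_j$ be multiplication by $z_j$. Since $\partial_jg=-2z_jg$, we have $\partial_j\cG=-2(Z_j\cG-\cG Z_j)$. Since $Z_j$ commutes with $H$,
\[
\cT(Z_j\cG-\cG Z_j)\cT^*=(I-RH)Z_jR-RZ_j(I-HR)=Z_jR-RZ_j .
\]
The kernel of the last operator at $(0,z)$ is $-z_jR(0,z)$. Hence
\begin{equation}\label{eq:ward}
\nabla\chi(z)=-2\pi z\ \E\operatorname{tr}\big[\mathsf J\,R(0,z)(I+H(z))\big].
\end{equation}

Taking expectations in \eqref{eq:field} gives $\E Y'_0=0$, so $b_0=0$. Translates of an $L^2$ function tend weakly to zero, so $\chi(z)\to0$ as $|z|\to\infty$. Integrating \eqref{eq:ward} along rays and averaging over directions gives
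\[
\chi(0)=\E\operatorname{tr}\Big[\mathsf J\int_{\R^2}R(0,z)(I+H(z))\,dz\Big]=\E\operatorname{tr}\mathsf J .
\]
The last equality is $R+RH\cG=\cG$ applied to constants. We have proved $\E[(U\cdot\nabla f-\operatorname{div}U)(\Theta(0))]=0$. Taking $U=e^f\tilde U$ with $\tilde U\in C_c^\infty$ shows that $e^f\,\mathrm{Law}(\Theta(0))$ has zero distributional gradient. Therefore $\Theta(0)\sim\nu$.

\paragraph{Step 4: passing to the torus.}
Let $\zeta^{\rm per}$ be defined like $\zeta$, using the periodic extension of $W$ from the square $\Omega=[-\ell/2,\ell/2)^2$. Let $\Pi$ be the orthogonal projection onto $\cH$, and realize $\xi=\sqrt\pi\,\Pi(W|_\Omega)$. Then $\cS\xi=\Pi\zeta^{\rm per}$. Put $\Theta'=\cS u_\infty$. The optimality condition $u_\infty-\xi+\Pi\cS\nabla V(\Theta')=0$ shows that $\Theta'$ solves \eqref{eq:field} with right side
\[
\zeta'=\zeta^{\rm per}-(I-\Pi)\zeta^{\rm per}+(I-\Pi)\cG\nabla V(\Theta').
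\]
The periodization of $s$ is bounded by $C$, so
\[
\E|\zeta^{\rm per}(y)-\zeta(y)|^2\le Cd\int_{\Omega^c}s(y-x)\,dx .
\]
This is at most $Cd$ everywhere, and at most $Cd\,e^{-\ell^2/8}$ for $|y|\le\ell/4$.

The other two terms of $\zeta'$ are stationary on $\TT$ and contain only frequencies with $|k|^2\ge4\pi^2\Gamma$. By Parseval's identity and \eqref{eq:norm}, their pointwise second moments are at most
\[
\pi d\,e^{-\pi^2\Gamma/2}\ell^{-2}\sum_ke^{-|k|^2/8}\le Cd\,e^{-\Gamma}
\quad\text{and}\quad
e^{-2\pi^2\Gamma}\kappa^2\ell^{-2}\E\|\xi\|^2\le C\kappa^2d\,e^{-\Gamma}.
\]
Since $\alpha\ell\ge\Gamma$, we have $\int_{|y|>\ell/4}e^{-\alpha|y|}dy\le C\alpha^{-2}e^{-\Gamma/8}$. Now \eqref{eq:stab}, Minkowski's inequality and $\alpha^{-2}\le\kappa$ bound the $2$-Wasserstein distance:
\begin{equation}\label{eq:w2}
W_2\big(\mathrm{Law}(\cS u_\infty(0)),\nu\big)\le C\kappa^4e^{-\Gamma/8}\sqrt d\le C2^{-J}\sqrt d .
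\end{equation}
If $V\notin C^2$, convolve it with a Gaussian of vanishing variance. This preserves convexity and smoothness, and the result converges uniformly to $V$. So the minimizers $u_\infty$ converge uniformly in $\xi$, and the posteriors converge in $W_2$. Inequality \eqref{eq:w2} does not depend on the location of the mode, so it passes to the limit.

\paragraph{Step 5: passing to the grid.}
We use the Fej\'er--Korovkin kernel. Put $Q=M_r/2$. Let $a_j=\sqrt{2/Q}\sin(\pi j/Q)$ for $0\le j\le Q$, and $a_j=0$ otherwise. The polynomial $p(t)=|\sum_ja_je^{2\pi ijt/\ell}|^2$ is nonnegative, has mean one, and has degree below $Q$. Its Fourier coefficients $\hat p_m=\sum_ja_ja_{j+m}$ lie in $[0,1]$, and
\[
1-\hat p_m=\tfrac12\sum_j(a_{j+m}-a_j)^2\le\tfrac{m^2}2\sum_j(a_{j+1}-a_j)^2\le\pi^2m^2/Q^2 .
\]
Let $P$ be convolution with $\ell^{-2}p(z_1)p(z_2)$ on $\cH$. It commutes with $\cS$, and it satisfies $\|P\|\le1$ and $\|I-P\|\le5\cdot4^{-r}$. Exactness of the grid gives
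\[
Pv(x)=M_r^{-2}\sum_{z\in\TT_r}p(x_1-z_1)p(x_2-z_2)\,v(z),
\]
and these weights are nonnegative with sum one. Jensen's inequality and integration in $x$ yield $\int_\TT V(Pv)\le\ell^2M_r^{-2}\sum_zV(v(z))$. Taking $v=\cS u_r$ and using \eqref{eq:norm}, we get
\[
\Psi_\infty(u_\infty)\le\Psi_\infty(Pu_r)\le\Psi_r(u_r)+\langle\xi,(I-P)u_r\rangle\le\Psi_r(u_r)+5\cdot4^{-r}\|\xi\|^2 .
\]
The field $\cS u_\infty$ is stationary, so $\E\Psi_r(u_\infty)=\E\Psi_\infty(u_\infty)$. By strong convexity,
\[
\tfrac12\E\|u_\infty-u_r\|^2\le\E[\Psi_r(u_\infty)-\Psi_r(u_r)]\le C\Gamma^4d\,4^{-r}.
\]
Combining this with part (a) and an optimal coupling in \eqref{eq:w2} proves (b). \qed

\subsection{Proof of Lemma \ref{lem:opt}}
Assume that $\Psi$ has minimum $0$ at the origin.

\paragraph{Algorithm \ref{alg:epoch}.}
We have $\E_j\|\nabla\psi_j(v)-\nabla\psi_j(0)\|^2\le2\beta^\iota\Psi(v)$. For type 1 this follows from co-coercivity, and for type 2 from $\|v\|^2\le2\Psi(v)$. So the SVRG direction at $v$ has second moment at most $4\beta^\iota(\Psi(v)+\Psi(w))$. Also $\langle\nabla\Psi(v),v\rangle\ge\Psi(v)+\frac12\|v\|^2$. Hence
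\[
\E\|v_{k+1}\|^2\le(1-h)\E\|v_k\|^2-h\E\Psi(v_k)+\tfrac14h\gamma\Psi(w).
\]
Unrolling this, with $(1-h)^t\le\gamma/8$ and $\|w\|^2\le2\Psi(w)$, gives $\sum_kh(1-h)^{t-1-k}\E\Psi(v_k)\le\frac\gamma2\Psi(w)$. These weights sum to at least $\frac12$, so convexity gives the claim.

\paragraph{Algorithm \ref{alg:mom}.}
The Moreau envelope $\Phi(x)=\min_u\{\Psi(u)+\frac\lambda2\|u-x\|^2\}$ is $\lambda$-smooth and $\sigma$-strongly convex, where $\sigma=\lambda D^2\in[\frac12,1]$. The exact solution of the subproblem is $x-\nabla\Phi(x)/\lambda$. Put
\[
z=y+(D^{-1}-1)p,\qquad \cL=\Phi(y)+\tfrac\sigma2\|z\|^2 .
\]
Then $x=(y+Dz)/(1+D)$, and the next value of $z$ is $z'=y+(y'-y)/D$.

An exact step is a step of Nesterov's method \cite{nesterov}, with $z'=(1-D)z+Dx-\frac D\sigma\nabla\Phi(x)$. Smoothness and then strong convexity give
\[
\cL'\le\Phi(x)-\langle\nabla\Phi(x),Dx+(1-D)(x-y)\rangle+\tfrac\sigma2\|(1-D)z+Dx\|^2\le(1-D)\cL .
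\]
An error $e$ in $y'$ changes $z'$ by $e/D$. Since $\sqrt\Phi$ is $\sqrt{\lambda/2}$-Lipschitz, the error changes $\sqrt{\cL'}$ by at most $\sqrt\lambda\|e\|$. We have $\|y\|^2,\|z\|^2\le4\cL$, so $\Psi(x),\Psi(y)\le2\beta\cL$. The initial gap of $\Psi+\frac\lambda2\|\cdot-x\|^2$ is at most $\Psi(x)$. So, conditionally on the past, the inner epochs give
\[
\lambda\E\|e\|^2\le2\cdot\frac{D^2}{64\beta}\Psi(x)\le\frac{D^2}{16}\cL .
\]
Thus $\E\cL'\le(\sqrt{1-D}+D/4)^2\cL\le e^{-D/2}\cL$. Initially $\cL\le2\Psi(w)$, so after $k$ steps $\E\Psi(y)\le4\beta e^{-Dk/2}\Psi(w)$, as required.

Finally, $\frac{\beta+\lambda}{1+\lambda}\le1+N^{1/\iota}$, so each inner epoch costs $O(N)$, including its snapshot. The query bound follows from $N/D=O(N+N^{1-1/(2\iota)}\sqrt\beta)$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}
Normalize $f$ as in Section~\ref{app:lift}. Apply Algorithm~\ref{alg:mom} to $f$ from $\theta_{\rm init}$, with $\gamma=d/(2d+\Delta_0)$. This gives $w$ with $\E f(w)\le d$ in $\tO(n+\rho)$ queries. If $n\ge\kappa^\iota$, repeated epochs with $\gamma=\frac12$ achieve the same without momentum.

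Condition on $w$. By \eqref{eq:psi} and $V\ge0$,
\[
\E[\Psi_r(w)-\min\Psi_r]\le\tfrac12\E\|\xi\|^2+\ell^2f(w)\le C\Gamma^4(d+f(w)).
\]
Lemmas~\ref{lem:lift} and~\ref{lem:opt} and strong convexity then give
\[
\E|\theta_r-X|^2\le A4^{-r},\qquad A=C\Gamma^4(d+f(w)),
\]
with the same $X\sim\nu$ for runs that share $\xi$.

By telescoping, $\E\hat\phi=\E\phi(\theta_J)$, so the squared bias is at most $A4^{-J}$. For $r\ge1$, the total variance of $Y_{r,m}$ is at most $\E|\theta_r-\theta_{r-1}|^2\le10A4^{-r}$. For $r=0$ it is at most $\E|\theta_0|^2\le2A+2d\le10A$, because $\E|X|^2\le\E\langle X,\nabla f(X)\rangle=d$. The $Y_{r,m}$ are independent given $w$, so the conditional MSE is at most $(10J+11)A4^{-J}$. Averaging over $w$ gives
\[
\E|\hat\phi-\bar\phi|^2\le C\Gamma^5d\,4^{-J}.
\]
Take the least $J$ for which this is at most $\varepsilon^2d$. Then $\Gamma=O(\log(e\kappa/\varepsilon))$ and $4^J=\tO(\varepsilon^{-2})$.

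At level $r$ we have $N=\tO(n4^r)$ and $\beta=\tO(\kappa)$. If $n\ge\kappa^\iota$, the snapshot gradient $\nabla f(w)-\xi$ needs no new query, and one run costs $\tO(\kappa^\iota4^r)$. Otherwise one run costs $\tO((n+n^{1-1/(2\iota)}\sqrt\kappa)4^r)$, and $n\le\rho$. In both cases the cost is $\tO(\rho4^r)$. Multiplying by $4^{J-r}$ and summing over $r$ gives $\tO(\rho/\varepsilon^2)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
We construct a random instance and bound the MSE on average over it. Throughout, $\gamma$ is the standard Gaussian measure in the appropriate dimension.

\paragraph{Step 1: parameters.}
Let $q=\lceil C_0\log(2T)\rceil$ for a large absolute constant $C_0$, so that $q\le d$. Put $\kappa'=\kappa/(1024q^3)$. If $\kappa'\ge1$, set
\[
m=\min\{n,\lfloor\kappa'^{\,\iota}\rfloor,\lfloor d/q\rfloor\},\qquad
B=\min\big\{\lfloor(\kappa'm^{-1/\iota})^{1/2}\rfloor,\lfloor d/(qm)\rfloor\big\}.
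\]
Otherwise set $m=B=1$. In both cases $m,B\ge1$, $qmB\le d$ and
\begin{equation}\label{eq:mb}
cq^{-6}\min\{\rho,d\}\le mB\le\rho .
\end{equation}
Further, let
\[
\delta=\frac1{8q^{3/2}},\qquad A=\frac{2B}\delta,\qquad R=\Big\lfloor\frac d{qmB}\Big\rfloor,\qquad \tau=\sqrt{\frac{mB}{600T}}\le\frac12 .
\]
Put $\eta=1$ if $\kappa'\ge1$, and $\eta=A^{-2}$ otherwise. Thus $\eta\ge cq^{-3}$.

For $y\in\R^q$ define the convex $1$-Lipschitz functions
\[
\sigma(y)=q^{-1/2}\sum_a|y_a|,\qquad \sigma^-(y)=q^{-1/2}\max_b\sum_{a\ne b}|y_a| .
\]
By a union bound and Markov's inequality, the set where $\min_a|y_a|\ge1/(2q)$ and $\sigma(y)\le2\sqrt q$ has Gaussian measure at least $1-0.4-0.4=\frac15$. On this set, $4q\delta\le\sigma\le16q^2\delta$ and $\sigma^-\le\sigma-4\delta$. Splitting the range of $\sigma$ into intervals of length $\delta$, we find $r\ge q\delta$ such that
\[
\mathcal Y=\{y:\ \min_a|y_a|\ge1/(2q),\ \ r+3\delta\le\sigma(y)\le r+4\delta\}
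\]
satisfies $\gamma(\mathcal Y)\ge1/(80q^2)$. On $\mathcal Y$ we have $\sigma^-\le r$.

\paragraph{Step 2: the instance.}
A \emph{block} consists of $q$ coordinates, a \emph{cluster} of $B$ blocks, and a \emph{group} of $R$ clusters. We use $m$ disjoint groups, so there are $mRB\ge d/(2q)$ blocks.

Give each block $j$ an independent uniform sign $\omega_j$. For each $s\in\{\pm1\}^q$, take an infinite sequence of coins with success probability $(1+\tau\omega_js_1)/(4B)$. All coins are independent given $\omega$. Let $N_{js}$ be the number of failures before the first success. Define
\[
h_j(y)=\max\Big\{\sigma^-(y),\ \max_s\big(q^{-1/2}\langle s,y\rangle-N_{js}/A\big)\Big\}-r .
\]
For a cluster with coordinates $x=(y^1,\dots,y^B)$, define
\[
g(x)=A\max\{0,\max_jh_j(y^j)\},\qquad E(x)=\min_z\Big\{g(z)+\frac{A^2}2|x-z|^2\Big\}.
\]
The function $g$ is convex and $A$-Lipschitz, and $g(0)=0$. So its Moreau envelope $E$ is convex and $A^2$-smooth. The minimizer $z$ satisfies $\nabla E(x)=A^2(x-z)$, and
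\begin{equation}\label{eq:moreau}
|x-z|\le1/A,\qquad \max\{0,g-\tfrac12\}\le E\le g .
\end{equation}

Assign the indices $1,\dots,n$ to the groups so that group $a$ receives $n_a\ge n/(2m)$ of them. For an index $i$ of group $a$, put
\[
F_i(\theta)=\tfrac12|\theta|^2+\frac{n\eta}{n_a}\sum_{\text{clusters of group }a}E .
\]
Then $f=\frac12|\theta|^2+\eta\sum_{\text{all clusters}}E$ is $1$-strongly convex with mode $0$. The $F_i$ are convex and $(1+2mA^2)$-smooth. Because the groups use disjoint coordinates, the $F_i$ are also $(1+\sqrt{2m}A^2)$-regular of type 2. If $\kappa'\ge1$, the constant for type $\iota$ is therefore at most $1+512q^3m^{1/\iota}B^2\le1+\kappa/2\le\kappa$. If $\kappa'<1$, every $F_i$ equals $f$ and is $2$-smooth. So every realization satisfies Assumption~\ref{ass}.

\paragraph{Step 3: only one wall per block matters.}
If $y$ has a zero coordinate, then $h_j(y)=\sigma(y)-r$. Setting any coordinate of a general $y$ to zero thus gives a value at most $\sigma^-(y)-r\le h_j(y)$.

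Fix a closed orthant containing $x$, with sign vector $s^j$ in block $j$. The minimizer $z$ lies in this orthant. Indeed, zeroing a coordinate of the wrong sign does not increase $g$, and it strictly decreases $|x-z|$. On this orthant, $q^{-1/2}\langle s,y\rangle\le\sigma^-(y)$ for every $s\ne s^j$. Hence
\begin{equation}\label{eq:local}
h_j(y)=\max\{\sigma^-(y),\ \sigma(y)-N_{js^j}/A\}-r
\end{equation}
there. It follows that $E(x)$ is a function of the absolute values of the coordinates and of the $B$ counts $N_{js^j}$. This function is the same for all orthants, and it is nonincreasing in each count.

\paragraph{Step 4: a query reveals few coins.}
Put $t_j=\sigma(y^j)-N_{js^j}/A$. If $t_j\le\max_kt_k-3/A$, the term $\sigma-N_{js^j}/A$ of block $j$ is dominated throughout the ball of radius $1/A$ about $x$. By \eqref{eq:moreau} and \eqref{eq:local}, it can be deleted without changing $E(x)$ or $\nabla E(x)$.

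We answer queries by revealing coins one at a time, keeping the coins revealed earlier. Call block $j$ \emph{resolved} if the first success of the sequence $(j,s^j)$ has been seen. Let $\bar t_j\ge t_j$ be defined like $t_j$, using the number of failures seen so far. In each relevant cluster, proceed as follows.
\begin{enumerate}
\item While no maximizer of $\bar t_j$ is resolved, reveal the next coin of a maximizer. This stops no later than the first success, so it reveals at most $8B$ coins in conditional expectation. At the end, $\max_k\bar t_k=\max_kt_k$.
\item Reveal up to three further coins in each unresolved block, stopping at a success.
\end{enumerate}
Now every block is resolved or satisfies $t_j\le\max_kt_k-3/A$. So the revealed coins determine $E(x)$ and $\nabla E(x)$. A query involves $R$ clusters. For every $\omega$, the whole algorithm can thus be simulated by revealing at most $11BRT$ coins in expectation.

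Let $P_\omega$ be the law of this simulation, and let $\omega^{(j)}$ be $\omega$ with sign $j$ reversed. Only the coins of block $j$ differ between $P_\omega$ and $P_{\omega^{(j)}}$. Their success probabilities lie in $[\frac1{8B},\frac3{8B}]$ and differ by $\tau/(2B)$. So each has Kullback--Leibler divergence at most $4\tau^2/B$. The chain rule, applied up to the stopping time of the simulation, gives
\[
\frac1{mRB}\sum_j\mathrm{KL}(P_\omega\|P_{\omega^{(j)}})\le\frac{44\tau^2T}{mB}<\frac2{25}.
\]
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\frac15$. Let $\hat\theta_j$ be the entry of $\hat\theta$ for the first coordinate of block $j$, and use its sign to test $\omega_j$. As in Assouad's lemma,
\begin{equation}\label{eq:test}
\frac1{mRB}\sum_j\Pr(\omega_j\hat\theta_j\ge0)\ge\frac12\Big(1-\frac15\Big)=\frac25 .
\end{equation}

\paragraph{Step 5: the posterior mean encodes the signs.}
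The posterior is a product over clusters and unused coordinates. Fix a block $j$, and condition on $\omega$ and on the counts of all other blocks. Let $x'$ denote the other blocks of its cluster, and let $g'(x')$ be $g$ with block $j$ omitted. Put $K=\{g'=0\}$ and $v=\gamma(K)>0$, with $v=1$ if $B=1$.

The set $K$ is defined by linear inequalities with right sides at least $r$. Hence $\{g'\le At\}\subseteq(1+t/r)K$. The Gaussian measure of this dilate is at most $(1+t/r)^{qB}v\le e^{At/2}v$. If $B>1$, then $\eta=1$, and
\[
\int e^{-\eta g'}d\gamma=\int_0^\infty Ae^{-At}\gamma(g'\le At)\,dt\le2v .
\]
The same bound is trivial if $B=1$. By \eqref{eq:moreau}, for every value $y$ of block $j$,
\begin{equation}\label{eq:Z}
\int e^{-\eta E(y,x')}\,d\gamma(x')\le2e^{1/2}v\le4v .
\end{equation}

Let $E_k$ denote $E$ with all counts of block $j$ set to $k$, and define
\[
M(k)=\int_{y\ge0}\int y_1\,e^{-\eta E_k(y,x')}\,d\gamma(x')\,d\gamma(y).
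\]
By Step 3 and \eqref{eq:Z}, $M$ is nondecreasing and $0\le M\le4v2^{-q}$. Moreover, the posterior mean of the first coordinate of block $j$ is
\begin{equation}\label{eq:mean}
\bar\theta_j=\frac1Z\sum_ss_1M(N_{js}),\qquad Z=\int e^{-\eta E}d\gamma\le4v .
\end{equation}
On $\mathcal Y\times K$, the count $8B$ gives $g=0$, and the count $4B$ gives $g\ge A\delta\ge2$. So $E_{8B}=0$ and $E_{4B}\ge1$ there. Since $E_{8B}\le E_{4B}$ everywhere,
\[
M(8B)-M(4B)\ge2^{-q}\gamma(\mathcal Y)\,v\,\frac{1-e^{-\eta}}{2q}\ge cq^{-6}v2^{-q}.
\]
Let $p_\pm=(1\pm\tau)/(4B)$, and let $N_\pm$ be the corresponding failure counts. The differences $\Pr(N_-\ge k)-\Pr(N_+\ge k)=(1-p_-)^k-(1-p_+)^k$ are nonnegative. For $4B<k\le8B$ they are at least
\[
k(p_+-p_-)(1-p_+)^{k-1}\ge2\tau\big(1-\tfrac3{8B}\big)^{8B}\ge\tau/25 .
\]
Summation by parts gives $\E M(N_-)-\E M(N_+)\ge c\tau q^{-6}v2^{-q}$.

Consequently $-\omega_j\sum_ss_1M(N_{js})$ has mean at least $c\tau q^{-6}v$. It is a sum of $2^q$ independent terms, so its variance is at most $16v^22^{-q}$. Since $\tau^2\ge1/(600T)$, Chebyshev's inequality shows that it falls below half its mean with probability at most $Cq^{12}T2^{-q}$. This is at most $\frac1{10}$ when $C_0$ is large. With \eqref{eq:mean}, we obtain
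\begin{equation}\label{eq:signal}
\Pr(\omega_j\bar\theta_j\le-c\tau q^{-6})\ge\tfrac9{10}.
\end{equation}

\paragraph{Step 6: conclusion.}
On average over $j$, the events in \eqref{eq:test} and \eqref{eq:signal} occur together with probability at least $\frac3{10}$. When they do, $|\hat\theta_j-\bar\theta_j|\ge c\tau q^{-6}$. Summing over the blocks and using \eqref{eq:mb},
\[
\E|\hat\theta-\E_\nu\theta|^2\ge c\,\frac dq\cdot\frac{mB}{T}\,q^{-12}\ge c\,q^{-19}\,\frac{\min\{\rho,d\}\,d}{T}.
\]
Some realization of the instance has at least this MSE. Rescaling restores the factor $1/\mu$. \qed

\end{document}
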